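\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{On the Exact Radius of Convexity of Quadratic Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the local convexity theorems of Polyak, Xia and Dymarsky for quadratic transformations and prove a converse. This determines exactly which balls have a convex image when the Hessians span a space of dimension at most three, or when the smallest eigenvalue of each nontrivial combination of them has multiplicity at most three. Both constants are best possible. In general, the exact radius is computable in polynomial time for a fixed number of functions, and NP-hard to approximate otherwise.
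\end{abstract}

\section{Introduction}

Consider the transformation $f=(f_1,\ldots,f_m):\R^n\to\R^m$ with components
\[
f_i(x)=\frac12x^TA_ix+a_i^Tx,\quad i=1,\ldots,m,
\]
where the matrices $A_i$ are symmetric. We ask for which $\epsilon>0$ the image
\[
F_m(\epsilon)=\{f(x):~x\in\R^n,~\|x\|\le\epsilon\}
\]
is convex.

Questions of this kind go back to Dines \cite{Di} in 1941 and Brickman \cite{Br} in 1961, who treated two quadratic forms on the whole space and on the sphere. Ramana and Goldman \cite{Ra} showed that deciding the convexity of $f(\R^n)$ is NP-hard. In 2001, Polyak \cite{P01} proved that a $C^{1,1}$ map sends small balls around a regular point onto convex sets. In 2014, Xia \cite{Xia} enlarged Polyak's explicit radius for quadratic maps, and Dymarsky \cite{Dy} soon enlarged it again. To state their results, write $A_c=\sum_ic_iA_i$ and $a_c=\sum_ic_ia_i$ for $c\in\R^m$.

\begin{theorem}[\cite{Xia,Dy}]\label{thm:1}
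Let $\nu=\min_{\|c\|=1}\|a_c\|$, $L_{\rm new}=\sqrt{\lambda_{\max}(\sum_iA_i^2)}$ and
\begin{equation}\label{eD}
\epsilon_D=\inf\{\|x\|:~(A_c-\lambda_{\min}(A_c)I)x=-a_c,~c\ne0,~\lambda_{\min}(A_c)\le0\}.
\end{equation}
Then $F_m(\epsilon)$ is convex for $\epsilon<\nu/(2L_{\rm new})$ (Xia). It is also convex for $\epsilon\le\epsilon_D$, and $\epsilon_D\ge\nu/(2L_{\rm new})$ (Dymarsky).
\end{theorem}

Formula (\ref{eD}) restates the radius of \cite[Proposition 2]{Dy}, the best general one we know. Up to this radius, every $c^Tf$ with $c\neq0$ has a unique minimizer on the ball. Dymarsky argues that his bounds are optimal if convexity has to survive all small perturbations of the data. For a given map, however, several minimizers need not destroy convexity. A variant for a singular center appears in \cite{Dy2}, and nonconvex faces coming from one-dimensional kernels are used in \cite{DGVP} to certify that $f(\R^n)$ is nonconvex. Conditions on the dimension of a kernel also occur as sufficient conditions for the exactness of semidefinite relaxations \cite{JL,WK}.

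In this paper, we go beyond the range in which minimizers are unique. We define radii $\epsilon^\flat$ and $\epsilon^\sharp$ with
\[
\epsilon_D\le\epsilon^\flat\le\epsilon^\sharp
\]
such that, for every $f$, the image $F_m(\epsilon)$ is convex for all $\epsilon\le\epsilon^\flat$ and nonconvex for all $\epsilon>\epsilon^\sharp$. The center need not be regular. We also identify the only obstruction that can occur between the two radii. It is absent, for instance, when $f$ consists of three arbitrary quadratic functions and any number of linear ones. In that case $F_m(\epsilon)$ is convex if and only if $\epsilon\le\epsilon^\sharp$. For some maps the new radii equal $\epsilon_D$, and the gain is the converse. For others the ratio $\epsilon^\flat/\epsilon_D$ is arbitrarily large, already when $m=2$ and $n=3$.

Section 2 contains these results. Section 3 gives examples and studies the cost of computing the exact radius. Section 4 states two questions that remain.

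We write $B_r$ and $S_r$ for the closed ball and the sphere of radius $r$ about the origin of a Euclidean space. The convex hull and the boundary are denoted by $\conv$ and $\partial$. A \emph{flat} is a nonempty affine subspace $V\subseteq\R^n$, and $x_V$ is its point of least norm. The empty set is convex, and $\inf\emptyset=\infty$.

\section{Main Results}

We first describe the flats that carry the faces of $\conv F_m(\epsilon)$, in the spirit of facial reduction \cite{BW}. For a flat $V$, $c\in\R^m$ and $\mu\in\R$, let $V(c,\mu)$ be the set of minimizers over $V$ of
\[
\ell_{c,\mu}(x)=c^Tf(x)+\frac\mu2\|x\|^2.
\]
This set is empty or a flat. Consider a finite chain of flats
\begin{equation}\label{chain}
V_0=\R^n,\qquad V_j=V_{j-1}(c^j,\mu_j),\quad j=1,\ldots,s.
\end{equation}
We call $V_s$ \emph{free} if all $\mu_j$ vanish (the case $s=0$ included). We call it \emph{active} if some $\mu_j$ is nonzero and the first nonzero one is positive.

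Let $V$ be a flat of dimension $k\ge1$. Write $V=\{x_V+Uu:u\in\R^k\}$ with $U^TU=I$, so that $\|x_V+Uu\|^2=\|x_V\|^2+\|u\|^2$. Define
\begin{align*}
N_1&=\{c:~U^TA_cU\text{ is a multiple of }I\},& h&=m-\dim N_1,\\
N_0&=\{c\in N_1:~U^T(A_cx_V+a_c)=0\},& d&=m-\dim N_0.
\end{align*}
Thus $h\le d$. Let $\epsilon>\|x_V\|$. Separating the even and odd parts in $u$ shows that $c^Tf$ is constant on $V\cap S_\epsilon$ exactly when $c\in N_0$. Hence $d$ is the dimension of the affine hull of $f(V\cap S_\epsilon)$. An active flat of dimension $k\ge1$ is called
\[
\text{\emph{thin} if } k\le d,\qquad
\text{\emph{exceptional} if } h\ge3\text{ and }d<k\le d+h^2.
\]

\begin{theorem}\label{thm:2}
Define
\begin{align*}
\epsilon^\sharp&:=\inf\{\|x_V\|:~V\text{ is thin}\},\\
\epsilon^{\rm e}&:=\inf\{\|x_W\|:~W=V(c,\mu),~V\text{ is exceptional},~1\le\dim W<\dim V\},
\end{align*}
and $\epsilon^\flat:=\min\{\epsilon^\sharp,\epsilon^{\rm e}\}$. The following hold for every quadratic transformation.
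\begin{itemize}
\item[(i)] $F_m(\epsilon)$ is nonconvex for every $\epsilon>\epsilon^\sharp$.
\item[(ii)] Let $R>0$. Then $F_m(\epsilon)$ is convex for all $\epsilon\le R$ if and only if $R\le\epsilon^\sharp$ and $f(V\cap S_\epsilon)$ is convex for all exceptional $V$ and all $\epsilon\le R$.
\item[(iii)] $F_m(\epsilon)$ is convex for every $\epsilon\le\epsilon^\flat$, and $\epsilon^\flat\ge\epsilon_D$.
\end{itemize}
\end{theorem}

The proof uses four lemmas. The first is a form of the optimality conditions for the trust region subproblem.

\begin{lemma}\label{lem:1}
Let $V$ be a flat and $c\in\R^m$.
\begin{itemize}
\item[(a)] Let $W=V(c,\mu)$. If $W\cap S_\epsilon$ is nonempty, it is the set of minimizers of $c^Tf$ on $V\cap S_\epsilon$, and also on $V\cap B_\epsilon$ when $\mu>0$. If $\mu=0$ and $W\cap B_\epsilon$ is nonempty, it is the set of minimizers on $V\cap B_\epsilon$.
\item[(b)] If $\dim V\ge1$ and $\epsilon>\|x_V\|$, the set of minimizers on $V\cap S_\epsilon$ arises as in (a) for some $\mu\in\R$, and the set of minimizers on $V\cap B_\epsilon$ does so for some $\mu\ge0$.
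\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $c^Tf=\ell_{c,\mu}-\frac\mu2\|x\|^2$. For (b), recall from \cite{MS} that a global minimizer $u^*$ of a quadratic function $q$ on $B_r$, $r>0$, minimizes $q+\frac\mu2\|u\|^2$ on the whole space for some $\mu\ge0$ with $\mu(r-\|u^*\|)=0$. This settles the ball. The sphere reduces to the ball on subtracting a multiple of $\|u\|^2$ that makes $q$ strictly concave.
\end{proof}

\begin{lemma}\label{lem:2}
Let $K_r\subseteq\R^d$, $0\le r\le\rho$, be nonempty compact sets, continuous in $r$ for the Hausdorff distance. Suppose that $K_0$ is a point and that $\partial\conv K_r\subseteq K_r$ for all $r$. Then $\conv K_\rho\subseteq\bigcup_{r\le\rho}K_r$.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. For $y\in\conv K_\rho$, the function
\[
\psi(r)=\min_{\|c\|=1}\max_{z\in K_r}c^T(z-y)
\]
is continuous, and $\psi(0)\le0\le\psi(\rho)$. At a zero $r$ of $\psi$ we have $y\in\partial\conv K_r\subseteq K_r$.
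\end{proof}

The next lemma is the main step. It shows that the image of a sphere cannot enclose a hole outside the exceptional range. Its second half is related to Agrachev's index conditions for quadratic maps \cite{Ag} and to the star-shapedness of joint numerical ranges in high dimension, due to Li and Poon \cite{LP}.

\begin{lemma}\label{lem:3}
Let $g=(g',g''):\R^k\to\R^h\times\R^{d-h}$, where $g'$ has degree at most two and $g''$ is affine and onto. Assume that $k>d\ge1$, and that $h\le2$ or $k>d+h^2$. If
\begin{equation}\label{bd}
\partial\conv g(S_r)\subseteq g(S_r)\quad\text{for all }0<r\le\rho,
\end{equation}
then $g(S_\rho)$ is convex.
\end{lemma}

\begin{proof}
Let $Z$ be the kernel of the linear part of $g''$. Then $\dim Z=k-d+h\ge h+1$.

\emph{Case 1: $h\in\{1,2\}$.} Suppose that $y=(y',y'')\in\conv g(S_\rho)\setminus g(S_\rho)$. By (\ref{bd}), $y$ is an interior point of the convex hull, and every ray from $y$ meets $g(S_\rho)$. Put $\Sigma=\{u\in S_\rho:g''(u)=y''\}$. The rays parallel to $\R^h\times\{0\}$ show that
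\[
u\mapsto\frac{g'(u)-y'}{\|g'(u)-y'\|}
\]
maps $\Sigma$ continuously onto the unit sphere of $\R^h$. In particular $\Sigma$ has more than one point, so it is a Euclidean sphere of dimension $\dim Z-1\ge h$. For $h=1$ this contradicts the connectedness of $\Sigma$.

For $h=2$, $\Sigma$ is simply connected. Hence
\[
g'-y'=\|g'-y'\|(\cos\theta,\sin\theta)
\]
for a smooth $\theta:\Sigma\to\R$, whose range $[\alpha,\beta]$ has length at least $2\pi$. Take a great circle of $\Sigma$ through a minimizer and a maximizer of $\theta$. On this circle,
\[
\|g'-y'\|\sin(\theta-\beta)=(g_2-y_2)\cos\beta-(g_1-y_1)\sin\beta
\]
is a nonzero trigonometric polynomial of degree at most two. It therefore has at most four zeros, counted with multiplicity. But it has a double zero at the maximizer, a zero with $\theta=\beta-\pi$ on each of the two arcs joining the maximizer to the minimizer, and a zero with $\theta=\beta-2\pi$. This is a contradiction.

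\emph{Case 2: $k>d+h^2$, which includes $h=0$.} Here $\dim Z>h(h+1)$. Let $Q_j$ be the Hessian of $g_j$, and put $Q_c=\sum_{j\le h}c_jQ_j$ for $c\in\R^h$. We first arrange that
\begin{equation}\label{idx}
\text{no $Q_c$ is positive definite on a subspace of codimension $\le h$ in $Z$.}
\end{equation}
This is automatic for $h=0$. For $h\ge1$, let $\gamma(c)$ be the $(h+1)$-th smallest eigenvalue of the form $Q_c$ restricted to $Z$, and set
\[
K=\conv\{(z^TQ_jz)_{j\le h}:z\in Z,~\|z\|=1\},\qquad
K(c)=\{w\in K:c^Tw\ge\gamma(c)\}.
\]
The inequality $z^TQ_cz\ge\gamma(c)\|z\|^2$ holds on a subspace of codimension $h$ in $Z$. Any $h+1$ such subspaces share a unit vector, so any $h+1$ of the compact convex sets $K(c)\subseteq\R^h$ meet. By Helly's theorem, some $w$ lies in all of them. Replace $g'$ by $g'-\frac12\|u\|^2w$. This only translates each $g(S_r)$, and it changes $\gamma(c)$ into $\gamma(c)-c^Tw\le0$. The Courant--Fischer theorem now gives (\ref{idx}).

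We claim that $g(B_\rho)\subseteq g(S_\rho)$. Otherwise, take $y=g(u_0)\notin g(S_\rho)$ with $u_0\in B_\rho$. For large $M>0$, the function
\[
\Phi(u)=M\|g(u)-y\|^2-\|u\|^2
\]
is positive on $S_\rho$, while $\Phi(u_0)\le0$. So its minimum over $B_\rho$ is attained at an interior point $\bar u$. Put $c=g'(\bar u)-y'$. For $z$ in the kernel of the derivative $Dg(\bar u)$,
\[
0\le\tfrac12z^T\nabla^2\Phi(\bar u)z=Mz^TQ_cz-\|z\|^2.
\]
This kernel is a subspace of codimension at most $h$ in $Z$, contradicting (\ref{idx}). The claim follows, and Lemma \ref{lem:2} with $K_r=g(S_r)$ yields
\[
\conv g(S_\rho)\subseteq g(B_\rho)\subseteq g(S_\rho).\qedhere
\]
\end{proof}

The last lemma is the topological argument of \cite{GJK} and \cite{Dy}.

\begin{lemma}\label{lem:4}
Let $g:\R^k\to\R^d$ be continuous, with $k>d\ge1$. If $c^Tg$ has a unique minimizer $u(c)$ on $S_\rho$ for every unit vector $c$, then $g(S_\rho)$ is convex.
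\end{lemma}

\begin{proof}
The map $c\mapsto u(c)\in S_\rho$ is continuous by compactness, and null-homotopic because $d<k$. Suppose that $y\in\conv g(S_\rho)\setminus g(S_\rho)$. Then
\[
\phi(c)=\frac{y-g(u(c))}{\|y-g(u(c))\|}
\]
is a null-homotopic self-map of the unit sphere of $\R^d$. We have $c^T(y-g(u(c)))\ge0$, and equality would force $y=g(u(c))$. So $c^T\phi(c)>0$ for all $c$, and $\phi$ is homotopic to the identity. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Step 1: necessity.} Suppose that $F_m(\epsilon)$ is convex. Let $V=V_s$ be active, with $V\cap S_\epsilon\ne\emptyset$, and let $p$ be the first index in (\ref{chain}) with $\mu_p\ne0$. Put $X_0=B_\epsilon$, and let $X_j$ be the set of minimizers of $(c^j)^Tf$ on $X_{j-1}$. By Lemma \ref{lem:1}(a),
\[
X_j=V_j\cap B_\epsilon\quad(j<p),\qquad X_j=V_j\cap S_\epsilon\quad(j\ge p).
\]
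Each $f(X_j)$ is the set of minimizers of a linear function on $f(X_{j-1})$, so it is convex by induction. Thus $f(V\cap S_\epsilon)$ is convex for every active $V$.

If $\epsilon>\epsilon^\sharp$, choose a thin $V$ with $\|x_V\|<\epsilon$. The set $f(V\cap S_\epsilon)$ has a $d$-dimensional affine hull. It has measure zero there, being a smooth image of a sphere of dimension $k-1<d$. Hence it is not convex. This proves (i) and the ``only if'' part of (ii).

\emph{Step 2: coordinates on a flat.} Let $V$ have $k,d\ge1$. Choose a basis $b_1,\ldots,b_d$ of a complement of $N_0$ in $\R^m$ with $b_{h+1},\ldots,b_d\in N_1$. Put $\kappa_j=0$ for $j\le h$, and define $\kappa_j$ by $U^TA_{b_j}U=\kappa_jI$ for $j>h$. Let
\begin{equation}\label{g}
g_j(u)=b_j^Tf(x_V+Uu)-\frac{\kappa_j}2\|u\|^2,\quad j=1,\ldots,d.
\end{equation}
The last $d-h$ components are affine. Their gradients are independent, since no nontrivial combination of the $b_j$ lies in $N_0$. Let $r>0$ and $\epsilon^2=\|x_V\|^2+r^2$. The affine hull of $f(V\cap S_\epsilon)$ is a translate of $N_0^\perp$. The map $y\mapsto(b_j^Ty-\kappa_jr^2/2)_j$ is an affine bijection from this hull onto $\R^d$, and it carries $f(V\cap S_\epsilon)$ to $g(S_r)$.

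\emph{Step 3: sufficiency on active flats.} Assume the condition in (ii). We show by induction on $k=\dim V$ that $f(V\cap S_\epsilon)$ is convex for all active $V$ and all $\epsilon\le R$. The set has at most one point if $k=0$, $\epsilon\le\|x_V\|$ or $d=0$, so we exclude these cases. Then $\|x_V\|<\epsilon^\sharp$, so $V$ is not thin and $k>d$. Exceptional flats are covered by the assumption. For the others, the map (\ref{g}) satisfies the dimension conditions of Lemma \ref{lem:3}, and it remains to verify (\ref{bd}).

Let $\|x_V\|<\epsilon'\le\epsilon$, and let $y$ be a relative boundary point of $\conv f(V\cap S_{\epsilon'})$. There is a $c$ such that $c^Tf$ is nonconstant on $V\cap S_{\epsilon'}$ and has minimum $c^Ty$ there. By Lemma \ref{lem:1}(b), the minimizers form a set $W\cap S_{\epsilon'}$ with $W=V(c,\mu)$. The flat $W$ is active and $W\ne V$. By the induction hypothesis,
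\[
y\in\conv f(W\cap S_{\epsilon'})=f(W\cap S_{\epsilon'})\subseteq f(V\cap S_{\epsilon'}).
\]
This gives (\ref{bd}).

\emph{Step 4: sufficiency on free flats.} We show by induction on $\dim V$ that $f(V\cap B_\epsilon)$ is convex for all free $V$ and all $\epsilon\le R$. We may assume that $f$ is nonconstant on $V$ and that $\epsilon^2=\|x_V\|^2+\rho^2$ with $\rho>0$. Put
\[
K_r=\{f(x_V+Uu):\|u\|\le r\},\quad0\le r\le\rho.
\]
For $r>0$ these sets have the same affine hull as $f(V)$, and we take boundaries in that hull.

Let $r>0$, $y\in\partial\conv K_r$ and $\epsilon'=\sqrt{\|x_V\|^2+r^2}$. Then $y\in\conv f(X)$, where $X$ is the set of minimizers on $V\cap B_{\epsilon'}$ of some $c^Tf$ that is nonconstant on $V$. By Lemma \ref{lem:1}(b), either $X=W\cap S_{\epsilon'}$ with $W$ active, or $X=W\cap B_{\epsilon'}$ with $W\subsetneq V$ free. So $f(X)$ is convex, by Step 3 or by induction, and $y\in K_r$. Since the sets $K_r$ increase with $r$, Lemma \ref{lem:2} gives $\conv K_\rho=K_\rho$. Taking $V=\R^n$ completes the proof of (ii).

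\emph{Step 5: proof of (iii).} Let $V$ be exceptional, $\|x_V\|<\epsilon\le\epsilon^\flat$ and $c\notin N_0$. The minimizers of $c^Tf$ on $V\cap S_\epsilon$ form a set $W\cap S_\epsilon$ with $W=V(c,\mu)\ne V$. Either $\dim W=0$ or $\|x_W\|\ge\epsilon^{\rm e}\ge\epsilon$. In both cases the minimizer is unique. Lemma \ref{lem:4}, applied to (\ref{g}), shows that $f(V\cap S_\epsilon)$ is convex. By (ii), $F_m(\epsilon)$ is convex for all $\epsilon\le\epsilon^\flat$.

Finally, let $V$ be any active flat of positive dimension, and let $(c,\mu)$ be the first nonzero pair in its chain. Then $\mu\ge0$ and $V\subseteq\R^n(c,\mu)$. So $A_c+\mu I$ is positive semidefinite and singular, which gives
\begin{equation}\label{first}
c\ne0,\qquad\lambda_{\min}(A_c)=-\mu\le0,\qquad V\subseteq\{x:(A_c+\mu I)x=-a_c\}.
\end{equation}
Hence $\|x_V\|\ge\epsilon_D$. Both $\epsilon^\sharp$ and $\epsilon^{\rm e}$ are infima over such flats, so $\epsilon^\flat\ge\epsilon_D$.
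\end{proof}

For two large classes of maps the two radii coincide.

\begin{theorem}\label{thm:3}
Let $m$ and $n$ be arbitrary, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $A_1,\ldots,A_m$ span a space of dimension at most $3$;
\item[(b)] for every $c\ne0$ with $\lambda_{\min}(A_c)\le0$, this eigenvalue has multiplicity at most $3$.
\end{itemize}
Then $F_m(\epsilon)$ is convex if and only if $\epsilon\le\epsilon^\sharp$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:2}, it suffices to show that no active flat $V$ of positive dimension is exceptional.

Assume (a), and take a pair $(c,\mu)$ with $\mu>0$ in the chain of $V$. Since $\ell_{c,\mu}$ is constant on $V$, we have $U^TA_cU=-\mu I$. Consider the linear map that sends $P\in\operatorname{span}\{A_i\}$ to the traceless part of $U^TPU$. It has rank $h$, and its kernel contains $A_c\ne0$. Thus $h\le2$.

Under (b), (\ref{first}) gives $k\le3$, whereas an exceptional flat has $k>d\ge h\ge3$.
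\end{proof}

\begin{remark}\label{rem:1}
A pair $(c^j,\mu_j)$ that is a linear combination of earlier pairs can be deleted from (\ref{chain}). For $k\ge1$, the pairs with $\ell_{c,\mu}$ constant on $V$ form a space isomorphic to $N_0$. So an active flat has $d\le m-1$ and is reached in at most $m-d$ steps. For $m=2$, a thin flat is therefore a line reached in one step. In this case $\epsilon^\sharp$ is the infimum of $\|x_c\|$, where
\[
x_c=-(A_c-\lambda_{\min}(A_c)I)^\dagger a_c
\]
and $\dagger$ denotes the pseudoinverse. The infimum runs over those $c$ for which $\lambda_{\min}(A_c)$ is negative and simple, and its eigenvector $v$ satisfies
\[
v^Ta_c=0,\qquad v^T(A_ix_c+a_i)\ne0\ \text{ for some }i.
\]
For Polyak's example $f=(x_1x_2-x_1,\,x_1x_2+x_2)$, only the positive multiples of $c=(-1,-1)$ qualify. We get $x_c=(-1,1)/4$ and recover his threshold $1/(2\sqrt2)$.
\end{remark}

\begin{remark}
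Theorems \ref{thm:2} and \ref{thm:3} apply to balls with any center $a$, after replacing $a_i$ by $A_ia+a_i$. They also cover the singular center of \cite[Proposition 2]{Dy2}, where $\|x\|^2$ is a combination of the $f_i$ and $n\ge m$. The radius given there is at most the infimum of $\|x_W\|$ over the flats $W=\R^n(c,\mu)$ with $1\le\dim W<n$. This infimum is at most $\epsilon^\flat$: the flat $\R^n$ is not thin because $d<m\le n$, and every other active flat of positive dimension lies in such a $W$.
\end{remark}

\section{Discussion}

We first show that the gain over Theorem \ref{thm:1} is unbounded, and that Theorem \ref{thm:3} fails if $3$ is replaced by $4$ in either hypothesis.

\begin{example}
Let $n=3$, $m=2$, $M\ge1$ and
\[
f_1(x)=x_1,\qquad f_2(x)=x_2-\frac12x_1^2+\frac M2x_3^2.
\]
Then $\nu=1$ and $L_{\rm new}=M$. The nonempty solution sets in (\ref{eD}) are the lines
\[
\{(t,-1,0):t\in\R\}\quad\text{and}\quad
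\Big\{\Big(\frac{-c_1}{M+1},\frac1M,t\Big):t\in\R\Big\},
\]
which come from $c=(0,1)$ and $c=(c_1,-1)$. The first has $d=1$ and is thin. The others have $d=0$. Hence
\[
\frac{\nu}{2L_{\rm new}}=\frac1{2M},\qquad\epsilon_D=\frac1M,\qquad\epsilon^\flat=\epsilon^\sharp=1.
\]
\end{example}

\begin{example}
Let $n=m=4$, identify $\R^4$ with $\mathbb C^2$, and take the Hopf map together with the squared norm:
\[
f(z)=\big(|z_1|^2-|z_2|^2,~2\operatorname{Re}z_1\bar z_2,~2\operatorname{Im}z_1\bar z_2,~|z_1|^2+|z_2|^2\big).
\]
Every $\ell_{c,\mu}$ is a Hermitian form, so every active flat is a complex subspace. Complex lines have $d=0$. The whole space has $k=4$ and $d=h=3$, and it is exceptional. Thus $\epsilon^\sharp=\infty$. Nevertheless,
\[
F_4(\epsilon)=\{(y,\|y\|):y\in\R^3,~\|y\|\le\epsilon^2\}
\]
is nonconvex for every $\epsilon>0$. In particular, the condition on exceptional flats in Theorem \ref{thm:2}(ii) cannot be dropped.
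\end{example}

For fixed $m$, the exact answer can be computed efficiently even when exceptional flats occur. The proof adapts a perturbation and a parametrization of critical points due to Barvinok \cite{Ba} and to Grigoriev and Pasechnik \cite{GP}.

\begin{theorem}\label{thm:4}
Fix $m$. For rational data, the set $\{\epsilon>0:F_m(\epsilon)\text{ is convex}\}$ can be computed in polynomial time, as a finite union of points and intervals with algebraic or infinite endpoints.
\end{theorem}

\begin{proof}
Let $D_i=\operatorname{diag}(1^i,2^i,\ldots,n^i)$. Let $f^\delta$ be obtained from $f$ by replacing $A_i$ with $A_i+\delta D_i$, and put
\[
H=\mu I+\sum_ic_i(A_i+\delta D_i).
\]
Call $\delta$ \emph{good} if $\operatorname{rank}H\ge n-m$ for all $(c,\mu)\ne0$. Consider the $\tau\in\mathbb C$ for which $\mu I+\sum_ic_i(\tau A_i+D_i)$ has rank less than $n-m$ for some complex $(c,\mu)\ne0$. By projective elimination they form an algebraic set. This set omits $0$, because a nonzero polynomial $\mu+\sum_ic_it^i$ has at most $m$ roots. It is therefore finite. Taking $\tau=1/\delta$ shows that all but finitely many $\delta$ are good.

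For $J\subseteq\{1,\ldots,n\}$ with $|J|\le m$, let $\Delta_J$ be the principal minor of $H$ on the complement of $J$ (an empty minor equals $1$). For $\Delta_J\ne0$ and $\xi\in\R^m$, let $X_J$ be the vector whose entries in $J$ are $\xi_1,\ldots,\xi_{|J|}$ and which solves the rows of $HX=-a_c$ outside $J$. By Cramer's rule, $X_J$ is a rational function of $(c,\mu,\delta,\xi)$ of degree $O(n)$. It can be computed in polynomial time by interpolating determinants. Let $\Psi(y,\epsilon,\delta)$ be the formula
\[
\exists\,c,\mu,\xi:\quad\bigvee_{|J|\le m}\big[\Delta_J\ne0,~f^\delta(X_J)=y,~\|X_J\|^2\le\epsilon^2\big],
\]
with denominators cleared. It implies $y\in f^\delta(B_\epsilon)$.

The converse holds for good $\delta$. Indeed, let $x$ be a least-norm solution of $f^\delta(x)=y$. The Lagrange multiplier rule gives $(c,\mu)\ne0$ with $Hx=-a_c$. A symmetric matrix has a nonzero principal minor of order equal to its rank, so $x=X_J$ for suitable $J$ and $\xi$. By compactness of $B_\epsilon$, it follows that
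\[
y\in F_m(\epsilon)\iff\forall\eta>0~\exists\,\tilde y,\delta:~\|\tilde y-y\|^2+\delta^2<\eta\ \text{ and }\ \Psi(\tilde y,\epsilon,\delta).
\]
A closed set is convex exactly when it contains the midpoint of any two of its points. Hence the convexity of $F_m(\epsilon)$ is expressed by a first-order formula in $O(m)$ variables, of polynomial size and degree. Quantifier elimination over the reals takes polynomial time when the number of variables is fixed \cite{Co}. This completes the proof.
\end{proof}

Xia's radius is computable in polynomial time for all $m$. Unless P${}={}$NP, no radius with this property is always within a prescribed factor of the exact one. We encode cliques through the Motzkin--Straus theorem, as is done for tensor norms in \cite{HL}.

\begin{theorem}\label{thm:5}
Let $m$ be part of the input. Among rational maps with $\nu\ge1$, it is NP-hard to distinguish those for which $F_m(\epsilon)$ is convex for every $\epsilon>0$ from those for which it is nonconvex for every $\epsilon\ge1$.
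\end{theorem}

\begin{proof}
Take a graph with $p$ vertices, edge set $E\ne\emptyset$ and clique number $\omega$, and an integer $2\le s\le p$. Deciding whether $\omega>s$ is NP-hard. Put $\Lambda_j=\sqrt{2-2/j}$. The Motzkin--Straus theorem \cite{MoS} states that
\begin{equation}\label{ms}
\max_{\|z\|=1}4\sum_{ij\in E}z_i^2z_j^2=\Lambda_\omega^2.
\end{equation}
Let $\sigma=1/(3s(s+1))$, so that $\Lambda_{s+1}-\Lambda_s>2\sigma$. Choose an integer multiple $\tau$ of $\sigma$ in $[\Lambda_s,\Lambda_s+\sigma]$. With $m=|E|+p$, define
\[
f(t,x,z)=(1+\tau t)x+\big((z_iz_j)_{ij\in E},\,z\big),\qquad(t,x,z)\in\R\times\R^m\times\R^p.
\]
For $c=(c',c'')\in\R^E\times\R^p$ we have $a_c=(0,c,c'')$, so $\nu\ge1$. The matrix $A_c$ is block diagonal with blocks
\[
\tau\begin{bmatrix}0&c^T\\c&0\end{bmatrix}\quad\text{and}\quad T_{c'},\qquad\text{where }z^TT_{c'}z=2\sum_{ij\in E}c'_{ij}z_iz_j.
\]
By (\ref{ms}), the minimum of $\lambda_{\min}(T_{c'})$ over unit vectors $c'$ is $-\Lambda_\omega$.

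Suppose that $\omega\le s$. For every $c\ne0$ we then have $\lambda_{\min}(A_c)=-\tau\|c\|$, with eigenvector $(\|c\|,-c,0)$. This vector is not orthogonal to $a_c$. Hence $\epsilon_D=\infty$, and every $F_m(\epsilon)$ is convex.

Suppose that $\omega>s$. Take a unit vector $c=(c',0)$ with $\lambda_{\min}(T_{c'})=-\Lambda_\omega$. The first block of $A_c+\Lambda_\omega I$ has smallest eigenvalue $\Lambda_\omega-\tau>\sigma$. So $V=\R^n(c,\Lambda_\omega)$ is an active flat with $\|x_V\|<1/\sigma$. On $V$ the variables $(t,x)$ are constant, and $z$ ranges over the nonzero kernel of $T_{c'}+\Lambda_\omega I$. The last $p$ components of $f$ equal $z$ plus a constant there, so $d\ge k$ and $V$ is thin. By Theorem \ref{thm:2}(i), $F_m(\epsilon)$ is nonconvex for every $\epsilon\ge1/\sigma$.

Replacing $f$ by $f(\cdot/\sigma)$ gives the statement.
\end{proof}

\section{Conclusions}

We have shown that the image of a ball under a quadratic transformation is convex up to the radius $\epsilon^\flat\ge\epsilon_D$ and nonconvex beyond $\epsilon^\sharp$. The two radii agree when there is no exceptional flat, in particular for all maps with $m\le3$. When they differ, the exact radius is characterized by Theorem \ref{thm:2}(ii) and can be computed by Theorem \ref{thm:4}, but we have no closed formula for it. We leave open whether such a formula exists for $m=4$, and whether the term $h^2$ in the definition of an exceptional flat can be replaced by a linear function of $h$.

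\end{document}
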